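\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\codim}{codim}
\newcommand{\CC}{\mathbb{C}}

\title{\bf Commutator bounds for the number of distinct eigenvalues of a perturbed matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Farrell and Xu bounded the number of distinct eigenvalues of a complex matrix $A+B$ by means of the rank $r$ of $B$. We obtain stronger bounds by using the rank $k$ of $AB-BA$. First, Xu's bound can be lowered by $(r-\lfloor k/2\rfloor)(\ell-1)\geq0$, where $\ell$ is the number of distinct eigenvalues of $A$. A variant of this estimate improves the best possible bound in terms of $A$ and $r$, and is optimal for every diagonalizable $A$. Second, the rank of $B$ can be dispensed with: if $k\geq1$ and the minimal polynomials of $A$ and $B$ have degrees $p$ and $q$, then $A+B$ has at most $(k+1)pq/2$ distinct eigenvalues. The coefficient $(k+1)/2$ is best possible for every $k\geq1$. The second bound rests on a quantitative extension of Laffey's theorem on rank-one commutators.

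\medskip
\noindent{\bf Keywords:} Distinct eigenvalues; Perturbation; Commutator; Minimal polynomial; Defectivity

\section{Introduction}

The number of distinct eigenvalues of a nonsingular diagonalizable matrix limits the number of steps of a Krylov method, so it is useful to know how much a perturbation can increase it. Let $\Lambda(M)$ be the set of distinct eigenvalues of $M$, and let $d(M)$ be its defectivity (Definition~\ref{def:d}). Let $A,B\in\CC^{n\times n}$, $C=A+B$ and $r=\rank(B)$. Farrell \cite[Theorem 1.3]{Farrell} proved that $|\Lambda(C)|\leq(r+1)|\Lambda(A)|+d(A)$, and Xu \cite[Theorem 3.1]{Xu} sharpened this to
\begin{equation}\label{eq:xu}
|\Lambda(C)|\leq(r+1)|\Lambda(A)|+d(A)-d(C).
\end{equation}
Wang and Wu \cite[Theorem 2.4]{WW} showed that $|\Lambda(A)\setminus\Lambda(C)|$ may also be subtracted, and Moon and Park \cite{MP} gave further refinements.

If only $A$ and $r$ are given, the optimal bound is known. Merzel, Min\'a\v{c}, Nguyen and Pasini \cite[Theorem 1]{MMNP} describe all characteristic polynomials that a perturbation of rank at most $r$ can produce; see \cite{Thompson,Krupnik} for earlier work of this kind. Their description shows that the maximum of $|\Lambda(C)|$ over these perturbations is
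\begin{equation}\label{eq:N}
N_r(A):=\sum_{\lambda\in\Lambda(A)}\min\{m_a(A,\lambda),\ 1+n_1(\lambda)+\dots+n_r(\lambda)\}.
\end{equation}
Here $m_a$ is the algebraic multiplicity, and $n_1(\lambda)\geq n_2(\lambda)\geq\cdots$ are the sizes of the Jordan blocks of $A$ at $\lambda$, followed by zeros.

For a particular $B$, both \eqref{eq:xu} and \eqref{eq:N} may say nothing. Let $\ell\geq2$, let $D={\rm diag}(1,\dots,\ell)$, and let $J$ be the $\ell\times\ell$ matrix of ones. Consider the following matrices, each with $\ell+2$ diagonal blocks:
\[
A=D\oplus D\oplus D\oplus\dots\oplus D,\qquad B=J\oplus(-\ell I)\oplus0\oplus\dots\oplus0.
\]
Here $r=\ell+1$, and the bound \eqref{eq:xu}, the bound of Wang and Wu just quoted, and $N_r(A)$ are all equal to the order $n=\ell(\ell+2)$. The true value is $|\Lambda(C)|=3\ell$, because the eigenvalues of $D+J$ strictly interlace those of $D$. These bounds do not see that $AB-BA$ has rank two.

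In this paper we take the commutator into account. Put
\[
k=\rank(AB-BA),\qquad m=\lfloor k/2\rfloor,
\]
and note that $m\leq r$. We prove in Theorem~\ref{thm:one} that, for arbitrary $A$ and $B$,
\begin{align}
|\Lambda(C)|&\leq(r+1)|\Lambda(A)|+d(A)-d(C)-|\Lambda(A)\setminus\Lambda(C)|-(r-m)(|\Lambda(A)|-1),\label{eq:new1}\\
|\Lambda(C)|&\leq\min\{n,\ N_m(A)+r-m\}.\label{eq:new2}
\end{align}
The bound \eqref{eq:new1} is strictly smaller than that of Wang and Wu whenever $k<2r$ and $|\Lambda(A)|\geq2$, and agrees with it otherwise. The bound \eqref{eq:new2} never exceeds $N_r(A)$. In the example, both give the exact value $3\ell$.

Our principal result, Theorem~\ref{thm:two}, involves neither $r$ nor $n$. If $k\geq1$ and the minimal polynomials of $A$ and $B$ have degrees $p$ and $q$, then
\begin{equation}\label{eq:new3}
|\Lambda(C)|\leq\frac{k+1}{2}\,pq.
\end{equation}
For noncommuting diagonalizable $A$ and $B$, this says that the factor $r+1$ in Farrell's bound can be replaced by $\frac12(k+1)|\Lambda(B)|$, which can be small even when $B$ has full rank. Theorem~\ref{thm:sharp} shows that the coefficient $(k+1)/2$ cannot be lowered for any $k\geq1$, and that equality occurs for $k=2$ whenever $p,q\geq2$ and $pq$ is even.

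The closest earlier result on commutators that we know is the theorem of Laffey \cite{Laffey} (see also Guralnick \cite{Guralnick}) that $A$ and $B$ are simultaneously triangularizable if $k\leq1$. It gives the case $k=1$ of \eqref{eq:new3}. We extend it by showing that, for $k\geq1$, the irreducible diagonal blocks of order greater than one in a simultaneous block triangular form have total order at most $(k-1)pq/2$.

\section{Preliminaries}

We write $[A,B]=AB-BA$ and abbreviate $xI-A$ to $x-A$. The algebraic and geometric multiplicities of $\lambda$ for $M$ are $m_a(M,\lambda)$ and $m_g(M,\lambda)$; both are zero if $\lambda\notin\Lambda(M)$.

\begin{definition}[\cite{Farrell,Xu}]\label{def:d}
The \emph{defectivity} and the \emph{derogatory index} of $M\in\CC^{n\times n}$ are
\[
d(M)=n-\sum_{\lambda\in\Lambda(M)}m_g(M,\lambda),\qquad
\mathcal I(M)=\sum_{\lambda\in\Lambda(M)}(m_g(M,\lambda)-1).
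\]
Thus $|\Lambda(M)|=n-d(M)-\mathcal I(M)$.
\end{definition}

\begin{definition}
A pair $A,B\in\CC^{n\times n}$ is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and $\CC^n$.
\end{definition}

\begin{definition}
The \emph{Krylov dimension} of $A\in\CC^{n\times n}$ and $U\in\CC^{n\times k}$ is
\[
\kappa(A,U)=\dim\sum_{i\geq0}\ran(A^iU).
\]
\end{definition}

The first lemma is the usual construction of controllability indices; see \cite{Kailath}.

\begin{lemma}\label{lem:ind}
Suppose that $A$ is annihilated by a monic polynomial of degree $p$, and let $U\in\CC^{n\times k}$. There is a $k\times k$ polynomial matrix $W(x)$, with $\det W\not\equiv0$ and column degrees $\alpha_1\leq\dots\leq\alpha_k\leq p$, such that $\sum_s\alpha_s=\kappa(A,U)$ and the columns of $UW(x)$ lie in $(x-A)\CC^n[x]$.
\end{lemma}

\begin{proof}
Order the vectors $A^iUe_s$ lexicographically by $(i,s)$. Let $\alpha_s\leq p$ be the least $i$ for which $A^iUe_s$ depends linearly on its predecessors. Such a dependence persists when $i$ increases. Hence the vectors with $i<\alpha_s$ form a basis of the Krylov space, and $\sum_s\alpha_s=\kappa(A,U)$.

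Write the dependence at $(\alpha_s,s)$ as $\sum_{i\leq\alpha_s}A^iUw_{s,i}=0$, where $w_{s,\alpha_s}\in e_s+{\rm span}(e_1,\dots,e_{s-1})$. The polynomials $w_s(x)=\sum_ix^iw_{s,i}$ have independent leading coefficients, and
\[
Uw_s(x)=\sum_i(x^i-A^i)Uw_{s,i}\in(x-A)\CC^n[x].
\]
Take them, sorted by degree, as the columns of $W$.
\end{proof}

\begin{lemma}\label{lem:orth}
Let $[A,B]=UV$ with $U\in\CC^{n\times k}$ and $V\in\CC^{k\times n}$. If $A$ is annihilated by a monic polynomial of degree $p$, then $\kappa(A,U)+\kappa(A^T,V^T)\leq kp$.
\end{lemma}

\begin{proof}
By telescoping,
\begin{equation}\label{eq:tel}
[A^s,B]=\sum_{i+j=s-1}A^iUVA^j,\qquad [A,B^s]=\sum_{i+j=s-1}B^iUVB^j.
\end{equation}
Let $f(x)=\sum_sf_sx^s$ be the given polynomial. The matrix $F=(f_{i+j+1})_{0\leq i,j<p}$ has ones on its antidiagonal and zeros below it, so it is invertible. By \eqref{eq:tel},
\[
0=[f(A),B]=\begin{pmatrix}U&AU&\cdots&A^{p-1}U\end{pmatrix}(F\otimes I_k)
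\begin{pmatrix}V\\ VA\\ \vdots\\ VA^{p-1}\end{pmatrix}.
\]
The ranks of the outer factors therefore add up to at most $kp$.
\end{proof}

For the extremal examples we need a standard fact of first-order perturbation theory.

\begin{lemma}\label{lem:split}
Let $C_t=\left(\begin{smallmatrix}D_0&X\\ tY&D_1\end{smallmatrix}\right)$, where $D_0$ and $D_1$ are diagonal with disjoint spectra. For $\nu\in\Lambda(D_0)$, let $X_\nu$ and $Y_\nu$ consist of the rows of $X$ and the columns of $Y$ that correspond to the diagonal entries $\nu$. If $\theta$ is an eigenvalue of $T_\nu=X_\nu(\nu-D_1)^{-1}Y_\nu$, then $C_t$ has an eigenvalue $\nu+t\theta+o(t)$ as $t\to0$. The same holds with $(D_0,X)$ and $(D_1,Y)$ interchanged.
\end{lemma}

\begin{proof}
The eigenvalues of $C_t$ near $\nu$ are the zeros of $\det\big(z-D_0-tX(z-D_1)^{-1}Y\big)$. Substitute $z=\nu+t\zeta$ and divide the rows corresponding to $\nu$ by $t$. As $t\to0$, the determinant tends, locally uniformly in $\zeta$, to a nonzero constant times $\det(\zeta-T_\nu)$. Hurwitz's theorem gives the first claim. The other Schur complement gives the second.
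\end{proof}

\section{Main results}

We start with the direct improvement of \eqref{eq:xu} and \eqref{eq:N}.

\begin{theorem}\label{thm:one}
Let $A,B\in\CC^{n\times n}$, $C=A+B$, $r=\rank(B)$ and $m=\lfloor\frac12\rank[A,B]\rfloor$. Then
\begin{align}
|\Lambda(C)|&\leq(m+1)|\Lambda(A)|+r-m+d(A)-d(C)-|\Lambda(A)\setminus\Lambda(C)|,\label{eq:a}\\
|\Lambda(C)|&\leq N_m(A)+r-m.\label{eq:b}
\end{align}
\end{theorem}

\begin{proof}
Let $R=\ran(B)$, $k_1=\dim((R+AR)/R)$ and $k_2=\dim(BA\ker B)$. The image of $\ran[A,B]$ in $\CC^n/R$ is $(R+AR)/R$, and the intersection of $\ran[A,B]$ with $R$ contains $BA\ker B$. Hence $k_1+k_2\leq\rank[A,B]$. Moreover,
\[
k_2=\dim\ker B-\dim(\ker B\cap\ker BA)=\dim\big(\ran(B^T)+A^T\ran(B^T)\big)-r,
\]
so transposing $A$ and $B$ interchanges $k_1$ and $k_2$. Transposition changes nothing in the statement, and we may assume that $k_1\leq m$.

Since $k_1\leq m\leq r$, there is a subspace $R_0\subseteq R$ of dimension $m$ with $AR\subseteq R+AR_0$. Put
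\[
Z_0=\sum_{i\geq0}A^iR_0,\qquad Z=R+Z_0.
\]
Both subspaces are invariant under $A$, and $\dim(Z/Z_0)\leq r-m$. Let $A'$ and $A''$ be the maps induced by $A$ on $\CC^n/Z_0$ and $\CC^n/Z$. Since $Z_0=R_0+(A-\lambda)Z_0$, we have
\[
m_g(A',\lambda)=\codim\big(\ran(A-\lambda)+R_0\big)\geq m_g(A,\lambda)-m.
\]
For the same reason, $A|_{Z_0}$ has at most $m$ Jordan blocks at $\lambda$. Its $i$th largest block has size at most $n_i(\lambda)$. Indeed, the number of blocks of size at least $j$ is the dimension of $\ker(A-\lambda)\cap\ran((A-\lambda)^{j-1})$, and restriction to an invariant subspace cannot increase it. Thus
\[
m_a(A',\lambda)\geq t_\lambda:=\sum_{i>m}n_i(\lambda).
\]

In passing from $A'$ to $A''$, either multiplicity of $\lambda$ drops by at most the algebraic multiplicity of $\lambda$ on $Z/Z_0$. These losses add up to at most $r-m$. Because $Z\supseteq R$, the subspace $Z$ is invariant under $C$, and $C$ also induces $A''$ on $\CC^n/Z$. The multiplicities of $C$ are therefore at least those of $A''$. For every $S\subseteq\Lambda(A)$ we obtain
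\begin{align}
\sum_{\lambda\in S}m_g(C,\lambda)&\geq\sum_{\lambda\in S}(m_g(A,\lambda)-m)-(r-m),\label{eq:g}\\
\sum_{\lambda\in S}m_a(C,\lambda)&\geq\sum_{\lambda\in S}t_\lambda-(r-m).\label{eq:alg}
\end{align}
With $S=\Lambda(A)$, inequality \eqref{eq:g} gives
\[
\mathcal I(C)\geq\sum_{\lambda\in\Lambda(A)}m_g(C,\lambda)-|\Lambda(A)\cap\Lambda(C)|
\geq n-d(A)-m|\Lambda(A)|-(r-m)-|\Lambda(A)\cap\Lambda(C)|,
\]
which is equivalent to \eqref{eq:a}. With $S=\{\lambda:t_\lambda\geq1\}$, inequality \eqref{eq:alg} gives
\[
n-|\Lambda(C)|\geq\sum_{\lambda\in S}(m_a(C,\lambda)-1)\geq\sum_{\lambda\in S}(t_\lambda-1)-(r-m)=n-N_m(A)-(r-m),
\]
which is \eqref{eq:b}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:a} is \eqref{eq:new1} rearranged. By \eqref{eq:N}, $N_{j+1}(A)\geq\min\{n,N_j(A)+1\}$. Hence the right-hand side of \eqref{eq:new2} is nondecreasing in $r$ and in $m\leq r$, and it is at most $N_r(A)$.

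For diagonalizable $A$ and any integers $0\leq m\leq r$, it is the exact maximum of $|\Lambda(A+B)|$ subject to $\rank(B)\leq r$ and $\rank[A,B]\leq2m$ (or $2m+1$). To see this, write $A=A_1\oplus A_2\oplus\cdots$ in an eigenbasis, where $A_j$ lists once each eigenvalue of multiplicity at least $j$. Each $A_j$ is similar to a companion matrix, so an update of rank at most one gives it any prescribed spectrum. Update $A_1,\dots,A_m$ in this way, keep $A_{m+1}$, and change $r-m$ diagonal entries of the remaining blocks (all of them if there are fewer). Choosing all new eigenvalues distinct and outside $\Lambda(A)$ attains the bound.
\end{remark}

We now come to the bound that does not involve $\rank(B)$.

\begin{theorem}\label{thm:two}
Let $A,B\in\CC^{n\times n}$ have minimal polynomials of degrees $p$ and $q$, let $C=A+B$, and suppose that $k=\rank[A,B]\geq1$. Counted with algebraic multiplicity, at most $(k-1)pq/2$ eigenvalues of $C$ lie outside $\Lambda(A)+\Lambda(B)=\{\lambda+\mu:\lambda\in\Lambda(A),\ \mu\in\Lambda(B)\}$. In particular,
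\[
|\Lambda(C)|\leq|\Lambda(A)+\Lambda(B)|+\frac{k-1}{2}\,pq\leq\frac{k+1}{2}\,pq.
\]
\end{theorem}

The work lies in the irreducible case.

\begin{proposition}\label{prop:irr}
Let $A,B\in\CC^{n\times n}$ be an irreducible pair with $n\geq2$ and $k=\rank[A,B]$. If $A$ and $B$ are annihilated by monic polynomials of degrees $p$ and $q$, then $n\leq(k-1)pq/2$.
\end{proposition}

The proof counts linear relations in a spanning set of $kpq$ vectors. The function $\Gamma$ that appears in it is a finite-dimensional form of the determining function of Pincus \cite{Pincus}. The count was suggested by the correspondence between solutions of $[A,B]=UV$ and holomorphic vector bundles \cite{Donaldson}. No result of either theory is used.

\begin{proof}
By Laffey's theorem, $k\geq2$. Write $[A,B]=UV$, where $U\in\CC^{n\times k}$ is injective and $V\in\CC^{k\times n}$ is surjective. Lemma~\ref{lem:orth}, applied to $(A,B)$ and to $(B,A)$, gives
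\[
\frac{\kappa(A,U)}p+\frac{\kappa(B,U)}q+\frac{\kappa(A^T,V^T)}p+\frac{\kappa(B^T,V^T)}q\leq2k.
\]
The transposed pair is irreducible and has commutator $-V^TU^T$. After transposing if necessary, we may therefore assume that
\begin{equation}\label{eq:bal}
\frac{\kappa(A,U)}p+\frac{\kappa(B,U)}q\leq k.
\end{equation}

\emph{Step 1: two families of relations.} Let $P(i,j)$ be the space of polynomials in $\CC[x,y]$ of degree less than $i$ in $x$ and less than $j$ in $y$. Define a linear map $\pi:\CC^n[x,y]\to\CC^n$ by $\pi(x^iy^jv)=A^iB^jv$. It vanishes on $(y-B)\CC^n[x,y]$ and on $(x-A)\CC^n[x]$.

The nonzero subspace $\sum_{i,j}\ran(A^iB^jU)$ is invariant under $A$, and by the first identity in \eqref{eq:tel} it is invariant under $B$. So it equals $\CC^n$. Only the terms with $i<p$ and $j<q$ are needed, and hence
\[
\mathcal N=\{w\in P(p,q)^k:\pi(Uw)=0\}\quad\text{has dimension}\quad kpq-n.
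\]
Apply Lemma~\ref{lem:ind} to $(A,U)$ and $(B,U)$. This gives matrices $W_A(x)$ and $W_B(y)$ with column degrees $\alpha_1\leq\dots\leq\alpha_k$ and $\beta_1\leq\dots\leq\beta_k$. Define the following spaces of column vectors:
\[
\mathcal A=\bigoplus_{s=1}^kP(p-\alpha_s,q),\qquad\mathcal B=\bigoplus_{s=1}^kP(p,q-\beta_s).
\]
The map $b\mapsto W_Bb$ embeds $\mathcal B$ in $\mathcal N$, since $UW_Bb\in(y-B)\CC^n[x,y]$.

For $a\in\mathcal A$, put $w=W_Aa\in P(p,q)^k$. Then $Uw$ is divisible on the left by $x-A$. Dividing the quotient by $y-B$ with remainder, we get
\[
Uw=(x-A)\big((y-B)h+g\big),\qquad h\in P(p,q)^n,\quad g\in\CC^n[x].
\]
The polynomials $h$ and $g$ are unique and depend linearly on $a$. If $a\neq0$, then $w\neq0$ and $h$ has smaller total degree than $w$. Thus $\Theta(a)=w-Vh$ defines an injective linear map $\mathcal A\to P(p,q)^k$. From $(x-A)(y-B)-(y-B)(x-A)=UV$ we find
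\begin{equation}\label{eq:theta}
U\Theta(a)=(y-B)(x-A)h+(x-A)g,
\end{equation}
so $\Theta$ embeds $\mathcal A$ in $\mathcal N$.

Suppose that $\Theta(a)=W_Bb$ with $b\in\mathcal B$. By \eqref{eq:theta}, $(x-A)g$ is divisible on the left by $y-B$. It does not depend on $y$, so $g=0$. Then $h=(y-B)^{-1}(x-A)^{-1}Uw$, and therefore $b=Ga$, where
\[
G=W_B(y)^{-1}\,\Gamma(x,y)\,W_A(x),\qquad\Gamma(x,y)=I_k-V(y-B)^{-1}(x-A)^{-1}U.
\]
With $\mathcal Z=\{a\in\mathcal A:Ga\in\mathcal B\}$, we conclude that
\begin{equation}\label{eq:count}
kpq-n\geq\dim\mathcal A+\dim\mathcal B-\dim\mathcal Z.
\end{equation}
For large $|x|$ and $|y|$,
\begin{equation}\label{eq:series}
\Gamma(x,y)=I_k-\sum_{i,j\geq0}VB^jA^iU\,x^{-i-1}y^{-j-1}.
\end{equation}
In particular, $\Gamma$ and $G$ are invertible rational matrices.

\emph{Step 2: for $0<s<k$, the lower left $(k-s)\times s$ block of $G$ is not identically zero.} Otherwise
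\begin{equation}\label{eq:zero}
Y(y)\,\Gamma(x,y)\,X(x)=0,
\end{equation}
where $X$ consists of the first $s$ columns of $W_A$ and $Y$ of the last $k-s$ rows of $W_B^{-1}$. Multiply $X$ on the right by the inverse of an $s\times s$ submatrix whose determinant has the largest order of growth at infinity. By Cramer's rule, the new $X$ is regular at infinity, and $X(\infty)$ has rank $s$ because it contains an identity submatrix. Normalize $Y$ on the left in the same way. Equation \eqref{eq:zero} is preserved.

Letting $y\to\infty$ or $x\to\infty$ in \eqref{eq:zero} gives $Y(\infty)X(x)=0$ and $Y(y)X(\infty)=0$. Hence $T=\ran X(\infty)=\ker Y(\infty)$ has dimension $s$, and
\[
X(x)=X(\infty)M_1(x),\qquad Y(y)=M_2(y)Y(\infty)
\]
with invertible rational matrices $M_1,M_2$. It follows that $Y(\infty)\Gamma(x,y)X(\infty)=0$. By \eqref{eq:series}, $VB^jA^iUT\subseteq T$ for all $i,j$.

The subspace $Z=\sum_{i,j}B^jA^iUT$ is thus nonzero, is invariant under $B$, and satisfies $VZ\subseteq T$. By the second identity in \eqref{eq:tel},
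\[
AB^jA^iUT\subseteq B^jA^{i+1}UT+\sum_{l<j}B^lUVZ\subseteq Z.
\]
Irreducibility gives $Z=\CC^n$. Then $T\supseteq V\CC^n=\CC^k$, which contradicts $s<k$.

\emph{Step 3: the dimension of $\mathcal Z$.} Let $E_s={\rm span}(e_1,\dots,e_s)\subseteq\CC^k$, with $E_0=\{0\}$. By Step 2 there is a point $(x_0,y_0)$ at which $G$ is regular, $G_0=G(x_0,y_0)$ is invertible, and
\begin{equation}\label{eq:flag}
G_0E_s\neq E_s\qquad(0<s<k).
\end{equation}
For $0\leq i<p$ and $0\leq j<q$, put
\[
u_i=|\{s:\alpha_s\geq p-i\}|,\qquad v_j=|\{s:\beta_s\geq q-j\}|.
\]
Then $\sum_iu_i=\kappa(A,U)$ and $\sum_jv_j=\kappa(B,U)$. Expand the elements of $P(p,q)^k$ in the monomials $(x-x_0)^i(y-y_0)^j$. An element belongs to $\mathcal A$ exactly when its $(i,j)$ coefficient lies in $E_{k-u_i}$ for all $i,j$. It belongs to $\mathcal B$ exactly when that coefficient lies in $E_{k-v_j}$ for all $i,j$.

Let $\mathcal Z_e$ consist of the elements of $\mathcal Z$ that have no terms of total degree less than $e$ in this expansion. If $a\in\mathcal Z_e$ and $i+j=e$, then the $(i,j)$ coefficient of $Ga$ is $G_0a_{ij}$, where $a_{ij}$ is that of $a$. Thus $a\mapsto(G_0a_{ij})_{i+j=e}$ embeds $\mathcal Z_e/\mathcal Z_{e+1}$ in $\bigoplus_{i+j=e}(G_0E_{k-u_i}\cap E_{k-v_j})$. Summing over $e$,
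\[
\dim\mathcal Z\leq\sum_{i<p,\ j<q}\dim(G_0E_{k-u_i}\cap E_{k-v_j}).
\]
Since $\dim\mathcal A=\sum_{i,j}(k-u_i)$ and $\dim\mathcal B=\sum_{i,j}(k-v_j)$, inequality \eqref{eq:count} yields
\begin{equation}\label{eq:key}
n\leq\sum_{i<p,\ j<q}c(u_i,v_j),\qquad c(u,v):=\codim(G_0E_{k-u}+E_{k-v}).
\end{equation}

\emph{Step 4: averaging.} By its definition and by \eqref{eq:flag}, the function $c$ satisfies
\begin{equation}\label{eq:c}
c(u,v)\leq\min\{u,v\},\qquad c(u,u)\leq u-1\quad(0<u<k).
\end{equation}
Let $\bar u$ and $\bar v$ be the averages of the $u_i$ and the $v_j$. By \eqref{eq:bal}, $\bar u+\bar v\leq k$.

If $k=2$, then \eqref{eq:c} gives $c(u,v)\leq uv/2$ for all $u,v\in\{0,1,2\}$. Hence $n\leq pq\,\bar u\bar v/2\leq pq/2$, as required.

Let $k\geq3$. If $\min\{\bar u,\bar v\}\leq(k-1)/2$, the first inequality in \eqref{eq:c} already gives the result. Otherwise $(k-1)/2<\bar v<(k+1)/2$, and so $1\leq\bar v\leq k-1$. We claim that
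\[
\frac1q\sum_{j<q}c(u,v_j)\leq\frac{u+\bar v-1}{2}\qquad(0\leq u\leq k).
\]
For $0<u<k$ this holds because \eqref{eq:c} gives $c(u,v)\leq(u+v-1)/2$ for every $v$. For $u=0$ the left side is zero, and $\bar v\geq1$. For $u=k$ the left side is $\bar v$, and $\bar v\leq k-1$. This proves the claim. Inserting it in \eqref{eq:key}, we get $n\leq pq(\bar u+\bar v-1)/2\leq(k-1)pq/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
A maximal chain of common invariant subspaces puts $A$ and $B$ in block upper triangular form with irreducible diagonal pairs $(A_i,B_i)$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, so the numbers $k_i=\rank[A_i,B_i]$ add up to at most $k$. The minimal polynomials of $A$ and $B$ annihilate $A_i$ and $B_i$, respectively. By Proposition~\ref{prop:irr}, a block of order greater than one has order at most $(k_i-1)pq/2$. Such blocks therefore have total order at most $(k-1)pq/2$. Each block of order one contributes an eigenvalue of $C$ in $\Lambda(A)+\Lambda(B)$, and this set has at most $pq$ elements.
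\end{proof}

The next theorem shows that the coefficient in Theorem~\ref{thm:two} is optimal, even for diagonalizable matrices.

\begin{theorem}\label{thm:sharp}
Let $k\geq1$ and $p,q>k$. There are diagonalizable matrices $A$ and $B$ with $|\Lambda(A)|=p$, $|\Lambda(B)|=q$, $\rank[A,B]=k$ and
\[
|\Lambda(A+B)|\geq\frac{k+1}{2}\,pq-\frac{k^2}{4}(p+q).
\]
For $k=2$ and any $p,q\geq2$ with $pq$ even, there are such matrices with $|\Lambda(A+B)|=3pq/2$.
\end{theorem}

\begin{proof}
We take the eigenvalues of $A$ from $\{q,2q,\dots,pq\}$ and those of $B$ from $\{1,\dots,q\}$. The set $\Sigma$ of their sums has $pq$ elements. Put $m=\lfloor k/2\rfloor$. It suffices to construct diagonalizable matrices with $\rank[A,B]\leq k$ whose sum has at least
\begin{equation}\label{eq:goal}
\frac{k-1}{2}\,pq-m^2(p+q)
\end{equation}
distinct eigenvalues outside $\Sigma$, or $pq/2$ of them for the last assertion. Indeed, we can then add as a direct summand a diagonal pair whose sum has spectrum $\Sigma$. The rank of the commutator can be raised to exactly $k$ by adding copies of the pair $\left(\begin{smallmatrix}q&0\\0&2q\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&1\\0&2\end{smallmatrix}\right)$. This settles $k=1$, so let $m\geq1$.

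Put $\Xi=\{q,\dots,mq\}$ and $L=\{(m+1)q,\dots,pq\}$. Let $\{1,\dots,q\}=M\cup H$ be a partition, to be chosen below. Let $A_0,B_0$ be diagonal matrices having one block for each $(\lambda,\mu)\in L\times(M\cup H)$, on which they act as $\lambda$ and $\mu$; the order $n_\mu\geq0$ of this block depends only on $\mu$. Let $A_1,B_1$ be multiplication by $\xi$ and by $\eta$ on functions of $(\xi,\eta)\in\Xi\times H$. We take
\[
A=\begin{pmatrix}A_0&X\\0&A_1\end{pmatrix},\quad
B=\begin{pmatrix}B_0&0\\tY&B_1\end{pmatrix},\quad\text{so that}\quad
[A,B]=\begin{pmatrix}tXY&XB_1-B_0X\\t(A_1Y-YA_0)&-tYX\end{pmatrix}.
\]
Write $X_{\lambda\mu}$ and $Y_{\lambda\mu}$ for the block rows of $X$ and the block columns of $Y$. The matrix $A$ is diagonalizable because $L\cap\Xi=\varnothing$. In every case below, the columns of $Y_{\lambda\mu}$ vanish wherever $\eta=\mu$. They therefore lie in $\ran(B_1-\mu)$, so each eigenvector of $B_0$ extends to one of $B$, and $B$ is diagonalizable too.

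We shall check that all the matrices
\[
T_{\lambda\mu}=X_{\lambda\mu}(\lambda+\mu-A_1-B_1)^{-1}Y_{\lambda\mu}
\]
are invertible. For a generic invertible $Q_\mu$, each of the finitely many matrices $T_{\lambda\mu}Q_\mu$ then has distinct nonzero eigenvalues. Replace $Y_{\lambda\mu}$ by $Y_{\lambda\mu}Q_\mu$; none of the rank estimates below is affected. By Lemma~\ref{lem:split}, for small $t\neq0$ the matrix $A+B$ has at least $(p-m)\sum_\mu n_\mu$ distinct eigenvalues outside $\Sigma$.

\emph{The case $k=2m+1$.} Take $|H|=m$, with $n_\mu=m$ for $\mu\in M$ and $n_\mu=0$ for $\mu\in H$. For all $\lambda\in L$ and $\mu\in M$, let $X_{\lambda\mu}$ send a function $f$ to the vector $(\sum_\xi f(\xi,\eta))_{\eta\in H}$. Let $Y_{\lambda\mu}$ send a vector $(c_\xi)_{\xi\in\Xi}$ to the function $(\xi,\eta)\mapsto c_\xi$.

All entries of $XY$ equal one, so $XY$ has rank one. The matrix $XB_1-B_0X$ vanishes on $\ker X$, which has codimension $m$. The columns of the second block row of $[A,B]$ are functions of $\xi$ alone, so this block row has rank at most $m$. Thus $\rank[A,B]\leq2m+1$. Finally, $T_{\lambda\mu}=\big((\lambda+\mu-\xi-\eta)^{-1}\big)_{\eta,\xi}$ is an invertible Cauchy matrix. We obtain $m(p-m)(q-m)$ eigenvalues, which is at least \eqref{eq:goal}.

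\emph{The case $k=2m$.} For a finite set $S$, let $h_S(z)=\prod_{s\in S}(z-s)$. For a polynomial $f$ of degree less than $|S|$, Lagrange interpolation gives
\begin{equation}\label{eq:lag}
\sum_{s\in S}\frac{f(s)}{h_S'(s)(z-s)}=\frac{f(z)}{h_S(z)},\qquad
\sum_{s\in S}\frac{f(s)}{h_S'(s)}=\text{the coefficient of $z^{|S|-1}$ in $f$}.
\end{equation}
Take $|M|=\lfloor(q-2m+1)/2\rfloor$, so that $|H|\geq|M|+2m-1$. Put
\[
\rho_\eta=\frac{h_M(\eta)}{h_H'(\eta)}\quad(\eta\in H),\qquad\omega_\lambda=\frac{h_\Xi(\lambda)}{h_L'(\lambda)}\quad(\lambda\in L).
\]
Let $\Pi_\mu$ be the space of polynomials of degree less than $m$, required to vanish at $\mu$ when $\mu\in H$, and let $n_\mu=\dim\Pi_\mu$. For $\varphi\in\Pi_\mu$ write $\varphi^\mu(y)=\varphi(y)/(y-\mu)$; this is a polynomial when $\mu\in H$. With $\varphi$ and $\chi$ running through a fixed real basis of $\Pi_\mu$, define the entries
\[
(X_{\lambda\mu})_{\varphi,(\xi,\eta)}=\rho_\eta\,\varphi^\mu(\eta),\qquad
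(Y_{\lambda\mu})_{(\xi,\eta),\chi}=\frac{\omega_\lambda\,\chi(\eta)}{\xi-\lambda}.
\]

Each entry of $XY$ has a factor $\sum_\eta\rho_\eta\varphi^\mu(\eta)\chi(\eta)$ with $\deg\chi<m$. It vanishes by \eqref{eq:lag}, since $h_M\varphi^\mu\chi$ is a polynomial of degree at most $|M|+2m-3\leq|H|-2$. Each entry of $YX$ has a factor $\sum_\lambda\omega_\lambda/(\xi-\lambda)$. It also vanishes by \eqref{eq:lag}, since $h_\Xi(x)/(x-\xi)$ has degree $m-1\leq|L|-2$. The entries of $XB_1-B_0X$ are $\rho_\eta\varphi(\eta)$, and those of $A_1Y-YA_0$ are $\omega_\lambda\chi(\eta)$, so each of these matrices has rank at most $m$. Thus $\rank[A,B]\leq2m$.

Put $y_\xi=\lambda+\mu-\xi$. The first identity in \eqref{eq:lag} gives
\[
(T_{\lambda\mu})_{\varphi,\chi}=-\omega_\lambda\sum_{\xi\in\Xi}\frac{h_M(y_\xi)}{(\lambda-\xi)^2\,h_H(y_\xi)}\,\varphi(y_\xi)\chi(y_\xi).
\]
The $m$ nodes $y_\xi$ are distinct and greater than $q$, so the weights in the sum are positive. Since $\omega_\lambda\neq0$ and the polynomials have degree less than $m$, the matrix $T_{\lambda\mu}$ is definite. The number of eigenvalues obtained is
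\[
(p-m)\big((m-1)q+|M|\big)\geq(p-m)\big((m-\tfrac12)q-m\big),
\]
which is again at least \eqref{eq:goal}.

\emph{Equality for $k=2$.} By symmetry we may assume that $q$ is even. Now $\Xi$ has the single element $\xi=q$. Take $H=\{1,\dots,q/2\}$, with $n_\mu=1$ for $\mu\in M$ and $n_\mu=0$ for $\mu\in H$. Put $\rho_\eta=h_M(\eta)/h_H'(\eta)$ and $(X_{\lambda\mu})_\eta=\rho_\eta/(\eta-\mu)$, and let all entries of $Y$ equal one.

Since $|M|=|H|$, every row of $X$ has sum one by \eqref{eq:lag}. Also, $XB_1-B_0X$ has entries $\rho_\eta$, and $A_1$ is scalar. Hence all rows within either block row of $[A,B]$ are equal, and $\rank[A,B]\leq2$. At $t=0$ the matrix $A+B$ has $pq/2$ simple eigenvalues, namely the numbers $\lambda+\mu$ with $\mu\in M$ and the numbers $\xi+\eta$. By Lemma~\ref{lem:split} and \eqref{eq:lag}, their derivatives at $t=0$ are, respectively,
\[
\frac{h_M(\lambda+\mu-\xi)}{(\lambda-\xi)\,h_H(\lambda+\mu-\xi)}\qquad\text{and}\qquad
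\rho_\eta\sum_{\lambda\in L,\ \mu\in M}\frac1{(\mu-\eta)(\lambda+\mu-\xi-\eta)}.
\]
The first is positive. The second is nonzero, because every term of the sum is positive. For small $t\neq0$, all $pq/2$ eigenvalues are therefore distinct and outside $\Sigma$. After adding the direct summands we have $|\Lambda(A+B)|\geq3pq/2$, and Theorem~\ref{thm:two} gives equality.
\end{proof}

\begin{remark}
For fixed $k\geq3$, Theorems~\ref{thm:two} and~\ref{thm:sharp} determine the largest possible value of $|\Lambda(A+B)|$ up to an error $O(p+q)$. We do not determine this lower-order term.
\end{remark}

\section{Applications}

In this section $A,B\in\CC^{n\times n}$, $C=A+B$, and $r,k,m,p,q$ are as in the introduction. The first corollary strengthens the inequality $\mathcal I(C)\geq\mathcal I(A)-r|\Lambda(A)|$ of \cite[Corollary 4.1]{Xu}.

\begin{corollary}
We have $\mathcal I(C)\geq\mathcal I(A)-r-m(|\Lambda(A)|-1)$.
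\end{corollary}

\begin{proof}
Drop the last term of \eqref{eq:a} and use $\mathcal I(M)=n-d(M)-|\Lambda(M)|$ for $M=A$ and $M=C$.
\end{proof}

The second concerns Krylov iterations and applies also to updates of full rank.

\begin{corollary}
Suppose that $C$ is nonsingular and diagonalizable. In exact arithmetic, unrestarted GMRES solves $Cx=b$ in at most $N_m(A)+r-m$ steps. If $k\geq1$, it also does so in at most $(k+1)pq/2$ steps.
\end{corollary}

\begin{proof}
The minimal polynomial of $C$ has degree $|\Lambda(C)|$ and does not vanish at zero. Scaled to have value one at zero, it is a residual polynomial that gives zero residual. Now apply Theorems~\ref{thm:one} and~\ref{thm:two}.
\end{proof}

The bound of Theorem~\ref{thm:two} is not special to sums.

\begin{corollary}
If $k\geq1$, then $|\Lambda(f(A,B))|\leq(k+1)pq/2$ for every polynomial $f$ in two noncommuting variables. In particular, this bound holds for $AB$ and, if $A$ is nonsingular, for $A^{-1}C$.
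\end{corollary}

\begin{proof}
Use the block triangular form from the proof of Theorem~\ref{thm:two}. The blocks of order one give eigenvalues $f(\lambda,\mu)$ with $\lambda\in\Lambda(A)$ and $\mu\in\Lambda(B)$, and there are at most $pq$ such numbers. The other blocks have total order at most $(k-1)pq/2$. Finally, $A^{-1}$ is a polynomial in $A$.
\end{proof}

Lastly, let $\mathcal H(A)=\frac12(A+A^*)$ and $\mathcal S(A)=\frac12(A-A^*)$. In \cite[Corollary 4.4]{Xu}, $|\Lambda(A)|$ is estimated through the ranks of these two parts. The following estimate uses the rank of $A^*A-AA^*$ instead.

\begin{corollary}
If $A$ is not normal, then
\[
|\Lambda(A)|\leq\frac{\rank(A^*A-AA^*)+1}{2}\,|\Lambda(\mathcal H(A))|\,|\Lambda(\mathcal S(A))|.
\]
\end{corollary}

\begin{proof}
The matrices $\mathcal H(A)$ and $\mathcal S(A)$ are diagonalizable, their sum is $A$, and their commutator is $\frac12(A^*A-AA^*)\neq0$. Theorem~\ref{thm:two} applies.
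\end{proof}

\end{document}
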